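# The Generic Carathéodory Number for Optimal Control Problems Driven by Piecewise Smooth Maximal Monotone Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many control values an optimal relaxed control must mix when a system in $\mathbb R^N$ is driven by a maximal monotone operator $A$. Carathéodory's theorem allows $N+1$. We fix the dynamics, with an arbitrary $C^\infty$ control vector field, a compact piecewise smooth control set and a free endpoint, and take a generic smooth time-dependent running cost. If $A$ is the subdifferential of a polyhedral convex function, every locally optimal relaxed control has at most $\min\{c+2,N+1\}-e$ atoms at almost every time. Here $c=\dim A(x)$, and $e$ is the dimension of the smallest face of $A(x)$ containing the reaction. For every such operator and every point of its graph, some system attains this bound for an open set of costs. For variational inequalities with smooth constraints and independent active gradients, there are at most two atoms plus one for each active constraint with zero multiplier. A bound in terms of a stratification holds for semialgebraic operators with closed domain and locally bounded minimal section, also under Lipschitz semialgebraic feedback constraints.

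**Keywords:** *Maximal monotone operator, variational inequality, relaxed control, Carathéodory's theorem, Goh condition, generic cost, Lipschitz stratification*

**AMS subject classification:** 49J40, 49J45, 49K21, 34A60

## 1. Introduction

In this paper we study how much convexity a relaxation has to supply for the system $-\dot x\in A(x)+f(t,x,u)$, where $A$ is maximal monotone on $\mathbb R^N$. Without convexity, minimizing sequences of controls may oscillate, and their limits are Young measures (Gamkrelidze [11], Warga [22]). Papageorgiou and Papalini [18] compared four relaxations of such problems; see also [19]. Their third method, which they trace to Ekeland and Temam [9], mixes $N+1$ ordinary controls. That number comes from Carathéodory's theorem and does not depend on the operator. We show that for a generic cost it can be replaced by a number read off from the local geometry of the graph of $A$.

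The field $f$ is smooth and otherwise arbitrary, the endpoint is free, and only the smooth running cost $L(t,x,u)$ is generic. Almost every polynomial perturbation of a fixed degree makes a given cost generic. The conclusion then holds for all horizons, initial states, locally Lipschitz terminal costs and local minimizers at once. For a compact control set which is a countable union of manifolds, the main result (Theorem 7) gives the following bounds at almost every time.

- (a) For a polyhedral subdifferential there are at most $\min\{c+2,N+1\}-e$ atoms, with $c$ and $e$ as in the abstract. This is sharp at every point of the graph of every such operator.
- (b) For a variational inequality with smooth constraints and independent active gradients, there are at most two atoms plus one for each active constraint with zero multiplier. So one smooth obstacle needs at most three controls in any dimension.
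- (c) For a globally subanalytic operator satisfying the standing hypothesis of [18], there are at most $c+2$ atoms on the strata of codimension $c$ of a suitable partition. Here the control set is globally subanalytic and may depend on the state in a Lipschitz way.

The closest earlier work concerns smooth control-affine systems. Bonnard and Kupka [3], Agrachev and Gauthier [1], and Chitour, Jean and Trélat [6, 7] studied singular trajectories of generic vector fields. In particular, [7] shows that with at least two inputs the necessary condition of Goh [12] generically fails along nontrivial singular trajectories. We take from these works the idea of combining Goh's condition with transversality, and it is the source of the number two above. Boarotto and Sigalotti [2] treat the regularity of generic single-input systems. Perturbing only the cost is in the spirit of Mañé [16]; for generic terminal costs in convex problems see [4].

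Three difficulties are specific to our setting. The state may occupy a singular stratum of $A$ on a nowhere dense set of times of positive measure. The atoms move only measurably. Finally, degeneracies of $f$ cannot be perturbed away and may occur on arbitrary closed sets. Sections 3–5 deal with these points, Section 6 derives (a)–(c), and Section 7 proves sharpness.

## 2. Mathematical preliminaries

Smooth means $C^\infty$. Manifolds are smooth, embedded and without boundary, and may have dimension zero. The letter $C$ denotes varying constants.

Let $A$ be maximal monotone on $\mathbb R^N$, and let $A^0(x)$ be the element of least norm in $A(x)$. For $x_0\in D(A)$ and $g\in L^1$, the problem $-\dot x\in A(x)+g$, $x(0)=x_0$, has a unique absolutely continuous solution $x_g$. Moreover,
$$|x_g(t)-x_{g'}(t)|\le\int_0^t|g-g'|,\qquad |\dot x_g|\le |g|+|A^0(x_g)|\quad\text{a.e.}\tag{1}$$
(see [5: Chapter III]). We also use the Yankov–von Neumann–Aumann theorem [13]: a Borel subset of $\mathbb R\times\mathbb R^n$ has a Lebesgue measurable projection on $\mathbb R$, and a measurable selection over that projection.

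A smooth function is *flat* at a point if it vanishes there with all its derivatives. As in the usual proof of Sard's theorem, we use the following fact.

**(F)** *The zeros of a smooth function at which it is not flat lie in countably many hypersurfaces.*

Indeed, at such a zero some partial derivative, possibly of order zero, vanishes and has non-zero differential. A *formal solution* of a system of equations is a smooth arc along which the difference of the two sides of each equation is flat at a given time $t_0$.

Let $\mathcal C=C^\infty(\mathbb R\times\mathbb R^N\times\mathbb R^m)$ with its Fréchet topology, and let $\mathcal P\subset\mathcal C$ consist of the polynomials of degree at most $2(N+3)^2$. We call $\mathcal N\subset\mathcal C$ *negligible* if it is meagre and, for every $L_0\in\mathcal C$, the set $\{\ell\in\mathcal P:L_0+\ell\in\mathcal N\}$ is Lebesgue null (compare [14]). Countable unions of negligible sets are negligible. A property holds for *generic* $L$ if it holds outside a negligible set.

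Subanalytic geometry is needed only in Section 6. Globally subanalytic sets include the semialgebraic sets and the compact subanalytic sets. They form an o-minimal structure with analytic cell decomposition [8]. We use Parusiński's theorem [20] on stratifications in the sense of Mostowski [17] in the following form.

**(LS)** *A compact subanalytic set $X$ has a finite stratification into subanalytic analytic manifolds, compatible with any given finite family of compact subanalytic subsets, with this property. Every Lipschitz vector field on a skeleton which is tangent to the strata extends to a Lipschitz vector field on $X$ tangent to the strata.*

A skeleton is the closed union of all strata up to a given dimension. By uniqueness for Lipschitz differential equations, the flow of the extended field preserves each stratum.

## 3. Overdetermined systems

We first show that irregular solutions of a smooth differential-algebraic system produce formal solutions. No rank condition is required.

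**Lemma 1.** *Let $Z(z,s)$ be smooth on an open subset of $\mathbb R^l\times\mathbb R^n$. Let $z,\hat z$ be Lipschitz curves and let $s:E\to\mathbb R^n$, where $E\subset\mathbb R$. Suppose that, for $t\in E$, $\hat z(t)=Z(z(t),s(t))$ and $Z_s$ is flat at $(z(t),s(t))$. Then $d\hat z/dt=Z_z\dot z$ a.e. on $E$.*

**Proof.** Let $t_0\in E$ be a point where both curves are differentiable and $\Delta=d\hat z/dt-Z_z\dot z\ne0$. As $(t,s(t))\to(t_0,s(t_0))$ with $t\in E$,
$$Z(z(t_0),s(t))-Z(z(t_0),s(t_0))=(\Delta+o(1))(t-t_0).$$
By flatness, $|t-t_0|\le|s(t)-s(t_0)|^{n+1}$ whenever $(t,s(t))$ is close enough to $(t_0,s(t_0))$. So these points $t_0$ split into countably many sets, on each of which $s$ is bounded and the inequality holds for all pairs. Cover the values of $s$ on such a set by $O(\varepsilon^{-n})$ cubes of side $\varepsilon$. The set is then covered by intervals of total length $O(\varepsilon)$, so it is null. ∎

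**Lemma 2.** *Let $Q$ be a manifold in a Euclidean space with points $(z,w)$, and let $X,G$ be smooth on $Q$. Suppose that $z(\cdot)$ is Lipschitz and that, for $t\in E$, $(z(t),w(t))\in Q$ and*
$$\dot z=X(z,w),\qquad G(z,w)=0.\tag{2}$$
*Then for a.e. $t_0\in E$, system (2) has a formal solution in $Q$ through $(z(t_0),w(t_0))$.*

**Proof.** We use induction on $\dim Q$. Split $E$ into countably many parts according to the rank of $z|_Q$ and a choice of chart. We may then assume that $Q$ has coordinates $(z',s)$, where $z'$ consists of some components of $z$, and that $z=Z(z',s)$ with $Z_s=0$ along the given curve. Let $X'$ denote the corresponding components of $X$.

By (F) and the induction hypothesis, we need only consider times at which $Z_s$ is flat. Lemma 1 gives $X=Z_{z'}X'$ at almost all of them. By (F) and induction again, we may assume that $X-Z_{z'}X'$ and $G$ are flat at the point considered. Keep $s$ constant and solve $\dot z'=X'(z',s)$. This gives the required arc. For $\dim Q=0$ the same argument applies with no exceptional hypersurfaces. ∎

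When time is a component of $z$, with equation $\dot t=1$, we reparametrize the arc by that component.

For distinct $u_1,\dots,u_k$, let $\mathrm jL$ be the list of the values of $L,L_x,L_u$ at the points $(t,x,u_i)$.

**Lemma 3.** *Let $d_1,d_2\le N$, $n_1<n_2$ and $k\le(N+2)^2$. On an open set of points $(t,y,w)\in\mathbb R\times\mathbb R^{d_1}\times\mathbb R^{n_1}$, let smooth maps $x,u_1,\dots,u_k,F$ and a smooth matrix $B$ be given, with the $u_i$ pairwise distinct. Let $G(t,y,w,p)$ be smooth, where $p\in\mathbb R^{d_2}$. Consider the system*
$$\dot y=F,\qquad (\dot p,0)+B\,\mathrm jL+G=0\quad\text{in }\mathbb R^{d_2}\times\mathbb R^{n_2}.\tag{3}$$
*For generic $L$, it has no formal solution through a point at which $B$ is onto.*

**Proof.** Put $r=2N+1$. Let $\theta$ list $t_0$, $y(t_0)$, and the derivatives at $t_0$ of $w$ of orders $0,\dots,r$ and of $p$ of orders $0,\dots,r+1$. The lists for which $B$ is onto form an open set $\Theta$ of dimension
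$$1+d_1+d_2+(n_1+d_2)(r+1)<(n_2+d_2)(r+1).$$
The first equation determines the derivatives of $y$ up to order $r$. Hence the derivatives of orders $0,\dots,r$ of the second equation define a continuous map
$$\mathcal E:\Theta\times\mathcal C\to\mathbb R^{(n_2+d_2)(r+1)},$$
smooth in $\theta$ and affine in $L$. A formal solution gives a zero of $\mathcal E$.

Polynomials $\ell(x,u)$ of degree at most $2k-1$ realize every value of $\mathrm j\ell$. Adding $(t-t_0)^j\ell$ to $L$ leaves the derivatives of order less than $j$ unchanged, and changes the $j$-th by $j!\,B\,\mathrm j\ell$. So $\mathcal E(\theta,L_0+\cdot)$ maps $\mathcal P$ onto its target. The zero set in $\Theta\times\mathcal P$ is therefore a manifold of dimension less than $\dim\mathcal P$, and its projection on $\mathcal P$ is null.

Since $\Theta$ is $\sigma$-compact, the set of $L$ for which $\mathcal E(\cdot,L)$ has a zero is an $F_\sigma$. We have just shown that it has empty interior, so it is meagre. ∎

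## 4. Necessary conditions

We consider the relaxed problem
$$\left.\begin{aligned}&J(x,\lambda)=\psi(x(b))+\int_0^b\!\!\int L(t,x(t),u)\,\lambda(t)(du)\,dt\to\inf\\&-\dot x(t)\in A(x(t))+\int f(t,x(t),u)\,\lambda(t)(du)\quad\text{a.e.}\\&x(0)=x_0,\qquad\lambda(t)\big(U(x(t))\big)=1\quad\text{a.e.}\end{aligned}\right\}\tag{4}$$
Here $\lambda$ is a measurable family of probability measures, $L\in\mathcal C$, and $\psi$ is locally Lipschitz. The *reaction* is
$$\xi(t)=-\dot x(t)-\int f(t,x(t),u)\,\lambda(t)(du)\in A(x(t)).$$
The following hypotheses hold from now on.

**H(A)** $A$ is maximal monotone, $D(A)$ is closed, and $A^0$ is bounded on bounded subsets of $D(A)$.

**H(f)** $f:\mathbb R\times\mathbb R^N\times\mathbb R^m\to\mathbb R^N$ is smooth.

**H(U)** $U$ has non-empty compact values in $\mathbb R^m$ and is locally Lipschitz on $\mathbb R^N$ for the Hausdorff metric.

By (1), admissible states are Lipschitz and their reactions are bounded. We call an admissible pair *locally optimal* for $L$ if, for some $b$, $x_0$ and $\psi$, it minimizes $J$ among the admissible pairs with uniformly close states.

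**Lemma 4.** *If $(x,\lambda)$ is locally optimal, there are $C_0,\varepsilon>0$ such that*
$$J(x,\lambda)\le J(z,\mu)+C_0\|\delta\|_1$$
*whenever $(z,\mu)$ satisfies the constraints of (4) with $\delta(t)$ added to the right-hand side of the inclusion, and $\|z-x\|_\infty+\|\delta\|_1<\varepsilon$.*

**Proof.** We use Filippov's iteration [10], starting from $(z_0,\mu_0)=(z,\mu)$. Let $z_{j+1}$ be the solution with forcing $\int f(t,z_j,u)\,d\mu_j$. Let $\mu_{j+1}(t)$ be the image of $\mu_j(t)$ under a jointly Borel nearest-point map onto $U(z_{j+1}(t))$. As long as the iterates stay within distance $1$ of $x$, this map moves points by at most $C|z_{j+1}(t)-z_j(t)|$. Thus (1) gives
$$|z_{j+1}(t)-z_j(t)|\le\|\delta\|_1(Ct)^j/j!.$$
For small $\varepsilon$ the iteration converges to an admissible pair whose state and cost differ from those of $(z,\mu)$ by at most $C\|\delta\|_1$. Local optimality finishes the proof. ∎

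We now describe the pieces of the graph of $A$ on which we work.

**Definition.** Let $d=N-c$, let $\mathrm{pr}:\mathbb R^N\to\mathbb R^d$ be a coordinate projection, and let $\sigma$ be a smooth right inverse of $\mathrm{pr}$ on an open set $O$. The set $S=\sigma(O)\subset D(A)$ is a *regular manifold of codimension $c$* if it has the following two properties.

(i) Each point of $S$ has a neighbourhood $V$ in $D(A)$ and a map $\Psi(x,h)=x+\Xi(x,h)\in D(A)$, defined for $x\in V$ and $h$ in a ball about $0\in\mathbb R^d$, such that
$$\begin{gathered}\Xi(x,0)=0,\qquad\Psi(\sigma(y),h)=\sigma(y+h),\\|\Xi(x,h)-\Xi(x',h')|\le C\big(|h-h'|+|h||x-x'|\big),\\\operatorname{dist}\big(\xi,A(\Psi(x,h))\big)\le C|h|(1+|\xi|)\quad\text{for }\xi\in A(x).\end{gathered}\tag{5}$$

(ii) The part of $\operatorname{Gr}U$ over $S$ is a countable union of sets $\{(\sigma(y),u(y,\omega))\}$, where $(y,\omega)$ ranges over an open set, $u$ is smooth and $u_\omega$ is injective.

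A *patch of type $(c,e)$* is a subset $\Gamma=\{(\sigma(y),\xi(y,\zeta,\beta))\}$ of $\operatorname{Gr}A$ over such an $S$. Here $(y,\zeta,\beta)$ ranges over an open subset of $O\times\mathbb R^{e'}\times\mathbb R^e$, the map $\xi$ is smooth and affine in $\beta$, and $\xi_{(\zeta,\beta)}$ is injective.

**Lemma 5.** *If $x$ lies in a regular manifold $S$, then $A(x)-A(x)\perp T_xS$.*

**Proof.** Let $x=\sigma(y)$, $\xi,\xi'\in A(x)$ and $h\in\mathbb R^d$. By (5) there are $\xi_s\in A(\sigma(y+sh))$ with $\xi_s\to\xi$ as $s\to0$. Monotonicity gives $(\xi_s-\xi')\cdot(\sigma(y+sh)-\sigma(y))\ge0$. Divide by $s$ and let $s\to0$ from both sides. ∎

Fix a patch and $k\ge2$ of the maps $u_i(y,\omega_i)$ from (ii), with repetitions allowed. We call this choice a *family*. Put $w=(\omega_1,\dots,\omega_k,\gamma,\zeta,\beta)$, where $\gamma$ ranges over the open $(k-1)$-dimensional simplex of positive weights. Let $\mathcal M$ be the open set of $(t,y,w)$ on which these maps are defined and the $u_i$ are distinct. On $\mathcal M$ set
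$$v=-\xi-\sum_i\gamma_if(t,\sigma(y),u_i),\qquad\Lambda=\sum_i\gamma_iL(t,\sigma(y),u_i).$$
Decompose $v=\sigma'(y)F+R$ with $R\perp T_{\sigma(y)}S$, and let $H=\Lambda+p\cdot F+q\cdot R$. By Lemma 5,
$$F_{(\zeta,\beta)}=0,\qquad R_{(\zeta,\beta)}=-\xi_{(\zeta,\beta)}.\tag{6}$$

Let $\mathcal A$ be the space of directions in the variables $(\gamma,\beta)$, so that $\dim\mathcal A=k-1+e$. The $\gamma$-components of $a\in\mathcal A$ are written $a_1,\dots,a_k$ and sum to zero. Each of $\phi=v,F,R,\Lambda$ is affine along $\mathcal A$, and $\phi_a$ denotes its derivative in the direction $a$.

A pair $(x,\lambda)$ *follows the family* on a set of times if, with $y=\mathrm{pr}\,x$, there is a measurable $\mathbf m(t)=(t,y(t),w(t))\in\mathcal M$ on that set such that
$$x=\sigma(y),\qquad\dot x=v(\mathbf m),\qquad\int L\,d\lambda=\Lambda(\mathbf m).$$

**Proposition 6.** *Suppose that a locally optimal pair follows a family on a set of positive measure.*

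*(a) There are a subset $E$ of positive measure, a Lipschitz $p$ and a measurable $q$ such that, a.e. on $E$,*
$$\dot y=F,\quad R=0,\quad\dot p=-H_y,\quad H_w=0,\quad\sigma'(y)^Tq=0.\tag{7}$$

*(b) Suppose also that the points $\mathbf m(t)$ lie in a manifold $M\subset\mathcal M$ carrying smooth maps $a^1,a^2:M\to\mathcal A$ and smooth vector fields $D_1,D_2$ with $D_jt=0$. Write $\phi_j=\phi_{a^j}$ and $[\phi]=D_1\phi_2-D_2\phi_1$. If*
$$D_jy=F_j,\qquad R_j=D_lR=D_lR_j=0\qquad(j,l=1,2)\tag{8}$$
*at the points $\mathbf m(t)$, then $E,p,q$ can be chosen so that, in addition,*
$$[\Lambda]+p\cdot[F]=0\quad\text{a.e. on }E.\tag{9}$$

**Proof.** At almost every time spent in $S$ we have $\dot x=\sigma'(y)\dot y$, so $\dot y=F$ and $R=0$. By Lusin's theorem, choose a compact set $E$ of positive measure on which these hold and $w$ is continuous. We may take $E$ inside a compact interval $I$ with $x(I)\subset V$, where $V$ is as in (i).

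Let $h$ be Lipschitz and vanish at the ends of $I$. Let $\tilde w$ be measurable on $E$, with $(t,y+h,\tilde w)$ in a fixed compact neighbourhood of $\mathbf m(E)$ in $\mathcal M$. Write $\tilde\phi=\phi(t,y+h,\tilde w)$.

Put $z=\Psi(x,h)$ on $I$, and leave the pair unchanged outside $I$. On $E$ use the control and reaction given by $(y+h,\tilde w)$. There
$$\dot z-\tilde v=\sigma'(y+h)(\dot h+F-\tilde F)-\tilde R.$$
On $I\setminus E$ move the original reaction and control to nearest points of $A(z)$ and $U(z)$. By (5), the resulting errors in the inclusion and in the running cost are at most $C(|h|+|\dot h|)$. Lemma 4 now gives
$$\int_E(\tilde\Lambda-\Lambda)+C_1\Big\{\int_E\big(|\dot h+F-\tilde F|+|\tilde R|\big)+\int_{I\setminus E}\big(|h|+|\dot h|\big)\Big\}\ge0,\tag{10}$$
provided that $\|h\|_\infty$ and the expression in braces are small.

Consider the linear space of triples $(h,\chi,\theta)$ of the following kind. The function $\chi\in L^\infty(E)$ is a variation of $w$. The function $\theta$ is real and supported on finitely many density points of $E$; in case (a) we take $\theta=0$. The function $h$ is piecewise Lipschitz, vanishes at the ends of $I$, and has exactly the jumps $\theta(t)[F](t)$. We claim that
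$$\begin{aligned}&\int_E(\Lambda_yh+\Lambda_w\chi)+\sum_t\theta(t)[\Lambda](t)\\&\quad+C_1\Big\{\int_E\big(|\dot h-F_yh-F_w\chi|+|R_yh+R_w\chi|\big)+\int_{I\setminus E}\big(|h|+|\dot h|\big)\Big\}\ge0.\end{aligned}\tag{11}$$

To prove this, we apply (10) with $h_s=sh$ and $\tilde w=w+s\chi$ for small $s>0$, except on a short interval after each $t^*$ with $\theta(t^*)\ne0$. There we insert a loop.

Fix a small $\varepsilon>0$ and put $\tau=\sqrt{s|\theta(t^*)|}/\varepsilon$. Choose an interval $I^*$ starting at $t^*$ with $|E\cap I^*|=\tau$. Then $|I^*\setminus E|=o(\tau)$. Let $\vartheta(t)=2\pi|E\cap[t^*,t]|/\tau$ and
$$\kappa_1=\tau\sum_{n=1}^{d+3}c_n\sin n\vartheta,\qquad\kappa_2=\tau\operatorname{sgn}\theta(t^*)\sum_{n=1}^{d+3}c_n(1-\cos n\vartheta).$$
The $d+2$ linear conditions
$$\sum_nc_n=0,\qquad\int_{E\cap I^*}\sum_j\dot\kappa_jF_j=0,\qquad\int_{E\cap I^*}\sum_j\dot\kappa_j\Lambda_j=0$$
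have a solution with $\pi\sum nc_n^2=\varepsilon^2$. For this solution $|\dot\kappa_j|\le C\varepsilon$, and integration over $E\cap I^*$ gives
$$\int\kappa_j=\int\kappa_j\dot\kappa_j=0,\qquad\int\kappa_1\dot\kappa_2=-\int\kappa_2\dot\kappa_1=s\theta(t^*).$$
Define
$$\mathcal T_\phi(t)=\sum_j\dot\kappa_j\phi_j(t)+\sum_l\kappa_l\Big(D_l\phi(t^*)+\sum_j\dot\kappa_jD_l\phi_j(t^*)\Big).$$
Then $\mathcal T_R=0$ by (8), and
$$\int_{E\cap I^*}\mathcal T_\phi=s\theta(t^*)[\phi](t^*)\qquad(\phi=F,\Lambda).\tag{12}$$

On $I^*$ let $h_s(t)=sh(t^*-)+\int_{E\cap[t^*,t]}\mathcal T_F$, plus a linear correction which matches $sh$ at the right endpoint. By (12), the correction is $O(s\tau)$. By continuity on $E$,
$$h_s=\sum_j\kappa_jF_j(t^*)+o(\tau).$$
For $t\in E\cap I^*$, obtain $\mathbf m'(t)\in M$ from $\mathbf m(t)$ by following the flows of $D_1,D_2$ for times $\kappa_1(t),\kappa_2(t)$. By (8), its $y$-component is $y+h_s+o(\tau)$. Let $\tilde w$ be its $w$-component plus $\sum_j\dot\kappa_ja^j(\mathbf m')$. For small $\varepsilon$ this choice is allowed in (10). Since $\phi=F,R,\Lambda$ is affine along $\mathcal A$,
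$$\tilde\phi=\phi(\mathbf m')+\sum_j\dot\kappa_j\phi_j(\mathbf m')+o(\tau)=\phi+\mathcal T_\phi+o(\tau),$$
uniformly on $E\cap I^*$. So $I^*$ contributes $s\theta(t^*)[\Lambda](t^*)+o(s)$ to the first term of (10), and $o(s)$ to the braces. Dividing by $s$ and letting $s\to0$ proves (11).

The braces in (11) are the $L^1$-norm of a linear function of the triple. By the Hahn–Banach theorem there are bounded measurable $p,q,\varrho$ such that, for all triples,
$$\int_E(H_yh+H_w\chi)-\int_Ip\cdot\dot h+\int_{I\setminus E}\varrho\cdot h+\sum_t\theta(t)[\Lambda](t)=0.$$
Taking $\theta=0$ shows that $H_w=0$ and that $p$ is Lipschitz, with $\dot p=-H_y$ on $E$ and $\dot p=-\varrho$ off $E$. Taking one jump and integrating by parts gives (9). Where $R=0$, the derivatives of $R$ are normal to $S$, so we may replace $q$ by its normal component. ∎

## 5. The number of atoms

Put
$$\nu(c,e)=\min\{c+2,\,N+1\}-e.$$

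**Theorem 7.** *If H(A), H(f), H(U) hold and $\Gamma$ is a patch of type $(c,e)$, then for generic $L$ every locally optimal pair satisfies*
$$\#\operatorname{supp}\lambda(t)\le\nu(c,e)\qquad\text{for a.e. }t\text{ with }(x(t),\xi(t))\in\Gamma.$$

**Proof.** Write $\nu=\nu(c,e)$. Lemma 5 gives $e\le c$, so $\nu\ge1$. For a family, let $Z_0\subset\mathcal M$ be the set on which $a\mapsto v_a$ is injective on $\mathcal A$. For rational $\rho$, let $Z_{i,\rho}$ be the set on which $\gamma_i=\rho$ and $v_a=0$ for some $a\in\mathcal A$ with $a_i\ne0$.

**Claim I.** *If the conclusion fails for $L$, then a locally optimal pair follows a family with $\nu<k\le(N+2)^2$ on a set of positive measure, with $\mathbf m(t)$ in one of the sets $Z_0$, $Z_{i,\rho}$.*

At a time when the bound fails, split $U(x(t))$ into $\nu+1$ Borel sets of positive $\lambda(t)$-measure. On each, the mean of $(f,L)$ lies in the convex hull of its values, so it is a convex combination of at most $N+2$ of them. This gives $k$ distinct atoms with positive weights and the same means of $f$ and $L$, where $\nu<k\le(N+2)^2$. There are countably many families, so by measurable selection the pair follows one of them on a set of positive measure.

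Apply Proposition 6(a). If $\mathbf m(t)\notin Z_0$, take $a\ne0$ with $v_a=0$. Some $a_i$ is non-zero because $\xi_\beta$ is injective, and $H_w=0$ gives $\Lambda_a=0$. A small displacement along $a$ makes $\gamma_i$ rational without changing $v$ or $\Lambda$. A second measurable selection proves the claim.

Fix such a family and one of these sets $Z$. Let $M_0=\mathcal M$ if $Z=Z_0$, and $M_0=\{\gamma_i=\rho\}$ if $Z=Z_{i,\rho}$. For a manifold $M\subset M_0$, let $\mathcal N(M)$ be the set of $L$ for which some locally optimal pair follows the family with $\mathbf m(t)\in M\cap Z$ on a set of positive measure. We prove by induction on $\dim M$ that $\mathcal N(M)$ is negligible. Taking $M=M_0$ then proves the theorem.

We pass freely to subsets of times of positive measure and to one of countably many cases. By (F) and the induction hypothesis we may also use the following rule.

$(*)$ *Suppose that a smooth function on an open subset of $M$ comes from a countable list independent of $L$ and of the pair. If it vanishes at the points $\mathbf m(t)$, we may assume that it is flat there.*

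By Sard's theorem we may assume that $dt|_M\ne0$ at $\mathbf m(t)$. This also settles the case $\dim M=0$. Fix the rank of $(t,y)|_M$ at these points. We may then work in one of countably many charts $(t,\hat y,\hat w)$ of $M$, where $\hat y$ consists of some components of $y$, and $y=Y(t,\hat y,\hat w)$ with $Y_{\hat w}=0$ at $\mathbf m(t)$. Let $\hat F$ denote the corresponding components of $F$.

Write $\equiv$ for equality on $M$ up to a function flat at the points $\mathbf m(t)$. Applying $(*)$, then Lemma 1, then $(*)$ again, we obtain
$$Y_{\hat w}\equiv0,\qquad R\equiv0,\qquad F\equiv Y_t+Y_{\hat y}\hat F.\tag{13}$$

**Claim II.** *Let $\hat H=\Lambda|_M+\hat p\cdot\hat F$. A formal solution of (7) lying over $M$ and passing over one of the points $\mathbf m(t)$ gives, with $\hat p=Y_{\hat y}^Tp$, a formal solution of*
$$\frac{d\hat y}{dt}=\hat F,\qquad\frac{d\hat p}{dt}=-\hat H_{\hat y},\qquad\hat H_{\hat w}=0.\tag{14}$$
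*At that point the components of $\Lambda_{\hat y},\Lambda_{\hat w}$ are independent linear forms in $\mathrm jL$.*

By (13), $H|_M\equiv\Lambda+p\cdot(Y_t+Y_{\hat y}\hat F)$. Differentiate in $\hat w$ and in $\hat y$, and use (7). Up to flat terms along the arc, this gives
$$0=\hat H_{\hat w},\qquad-Y_{\hat y}^T\dot p=\hat H_{\hat y}+\Big(\frac d{dt}Y_{\hat y}\Big)^Tp,$$
which is (14).

For a variation with $\delta t=0$ we have
$$d\Lambda=\sum_i\big(\delta\gamma_i\,L+\gamma_iL_x\cdot\delta x+\gamma_iL_u\cdot\delta u_i\big)(t,x,u_i).\tag{15}$$
Since $\gamma_i>0$, this linear form in $\mathrm jL$ determines $(\delta x,\delta u,\delta\gamma)$, and hence $(\delta y,\delta\omega,\delta\gamma)$. If these vanish for a vector tangent to $M$, then $dR=0$ and (6) give $\delta\zeta=0$ and $\delta\beta=0$. This proves the claim.

In each of the following three cases we find a system of the form (3), with $B$ onto, which has a formal solution. The formal solution comes from Proposition 6 and Lemma 2, applied on $M\times\mathbb R^d\times\mathbb R^N$ with $z=(t,y,p)$. The systems belong to a countable list whose coefficients do not depend on $L$. So Lemma 3 completes the induction.

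*Case 1: $Z=Z_{i,\rho}$.* Fix the rank of $a\mapsto v_a$ and a non-zero minor of that order. Cramer's rule gives a smooth $a:M\to\mathcal A$, on the open set where that minor is non-zero, with $v_a=0$ and $a_i\ne0$ at the points $\mathbf m(t)$. There $\Lambda_a=0$ by (7). We add this equation to (7) and to (14). It is independent of the forms in Claim II by (15), because $\delta\gamma_i=0$ on $M$. So Lemma 3 applies with $n_1=\dim\hat w$ and $n_2=n_1+1$.

*Case 2: $Z=Z_0$ and $\dim\hat w<\dim w-c$.* By (6) and (7), $q$ is orthogonal to the ranges of $\sigma'$ and $\xi_{(\zeta,\beta)}$. In a smooth local frame it therefore has $c-e'-e$ components $\hat q$. Take $(\hat w,\hat q)$ as the unknown $w$ of Lemma 3, and keep the equations
$$\frac{d\hat y}{dt}=\hat F,\qquad\dot p=-H_y,\qquad H_\omega=0,\qquad H_\gamma=0.$$
By (15), $B$ is onto. Moreover,
$$n_1=\dim\hat w+c-e'-e<\dim w-e'-e=n_2.$$

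*Case 3: $Z=Z_0$ and $\dim\hat w\ge\dim w-c$.* Injectivity gives $k-1+e\le N$. Since $k>\nu$, it follows that $\dim\mathcal A\ge c+2$. At $\mathbf m(t)$, the vectors $\partial/\partial\hat w$ span a subspace of the $w$-space of codimension at most $c$. This subspace meets $\mathcal A$ in dimension at least two. Differentiating (13) shows that every $a$ in the intersection satisfies
$$R_a=0,\qquad F_a=Y_{\hat y}\hat F_a.$$
By Cramer's rule and $(*)$, we obtain smooth independent $a^1,a^2$ with $R_j\equiv0$ and $F_j\equiv Y_{\hat y}\hat F_j$. The fields $D_j=\hat F_j\cdot\partial_{\hat y}$ satisfy (8), so (9) holds. The symmetry of $Y_{\hat y\hat y}$ gives $[F]\equiv Y_{\hat y}[\hat F]$. Thus we may add to (14) the equation
$$[\Lambda]+\hat p\cdot[\hat F]=0.$$

It remains to show that $[\Lambda]$ is independent of the forms (15). Its coefficient of $L_x(t,x,u_i)$ is $a_i^2v_1-a_i^1v_2$. Dependence would give a vector $\delta x$ with
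$$a_i^2v_1-a_i^1v_2=\gamma_i\,\delta x\qquad(i=1,\dots,k).$$
Summing over $i$ gives $\delta x=0$. The $\gamma$-parts of $a^1,a^2$ are independent, by $R_j=0$ and (6). Hence $v_1=v_2=0$, which is impossible on $Z_0$. So Lemma 3 applies with $n_2=n_1+1$. ∎

## 6. Three classes of operators

For control sets without feedback we use the following hypothesis.

**H(U)$_1$** $U$ is a fixed non-empty compact set which is a countable union of manifolds.

It covers finite sets, compact manifolds with corners and compact subanalytic sets, and it implies (ii) over every $S$.

**Theorem 8.** *Let H(f) hold. In each case below, for generic $L$, every locally optimal pair satisfies the stated bound a.e.*

*(a) Let H(U)$_1$ hold and let $A=\partial\varphi$, with $\varphi$ proper, convex and polyhedral. Then $\#\operatorname{supp}\lambda(t)\le\nu(c,e)$, where $c=\dim A(x(t))$ and $e$ is the dimension of the smallest face of $A(x(t))$ containing $\xi(t)$.*

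*(b) Let H(U)$_1$ hold and let $A=A_1+N_K$, with $A_1$ smooth and monotone on $\mathbb R^N$. Let $K=\{g_1\le0,\dots,g_l\le0\}$ be non-empty and convex, with smooth $g_j$ whose active gradients are linearly independent at every point. Then $\#\operatorname{supp}\lambda(t)\le\nu(c,e)$, where $c$ constraints are active at $x(t)$ and $e$ of them have a positive multiplier in $\xi(t)-A_1(x(t))$.*

*(c) Let H(A), H(U) hold, let $\operatorname{Gr}A$ and $\operatorname{Gr}U$ be globally subanalytic, and let $B$ be an open ball. Then $D(A)\cap B$ has a finite partition into analytic manifolds, depending only on $A,U,B$, such that $\#\operatorname{supp}\lambda(t)\le\nu(c,0)$ while $x(t)$ lies in a member of codimension $c$.*

**Proof.** By Theorem 7 it suffices to cover the graph by countably many patches of the stated types.

(a) The operator has finitely many values $P$. Near a point $x^*$ with $A(x^*)=P$, we have $\varphi(x)=\varphi(x^*)+\sup_{\xi\in P}\xi\cdot(x-x^*)$. So $A$ is locally invariant under translations in $(P-P)^\perp$. Together with monotonicity, this shows that $S=\{x:A(x)=P\}$ is open in an affine space with that direction. Translations satisfy (5). The required patches are the products of $S$ with the relative interiors of the faces of $P$.

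(b) Near a point with active set $I$, choose $\mathrm{pr}$ so that $(\mathrm{pr}\,x,(g_j(x))_{j\in I})$ are coordinates. Let $\Psi$ translate the first block. Keeping the multipliers of a reaction fixed gives the last inequality of (5). The patches are given by $\xi=A_1+\sum_{j\in I'}\beta_j\nabla g_j$, with $I'\subset I$ and $\beta_j>0$.

(c) The set $D=D(A)$ is closed and convex, and the values of $A$ are invariant under translations normal to its affine hull. In constructing $\Psi$ we may work in that hull, and so assume that $D$ has interior points.

Let $B'$ be a closed ball containing $\overline B$ in its interior. On $B'$ define a bounded subanalytic map by
$$g=A^0\ \text{ on }D,\qquad g(x)=\frac{x-P_Dx}{|x-P_Dx|}\ \text{ off }D,$$
where $P_D$ is the metric projection. Choose a compact nowhere dense subanalytic set $Y\subset B'$ containing $\partial B'$ and $B'\cap\partial D$, such that on each component of $B'\setminus Y$ the map $g$ is analytic and no $\partial_jg_i$ or $\partial_j^2g_i$ changes sign. Put $\delta=\operatorname{dist}(\cdot,Y)$.

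On one of the two segments of length $\delta(x)$ issuing from $x$ in the $j$-th coordinate direction, $|\partial_jg_i|\ge|\partial_jg_i(x)|$. Integration gives $|Dg|\le C/\delta$ (compare [15]). So $G=\delta g$ is Lipschitz on $B'$.

Apply (LS) to the graph of $G$, compatibly with $Y\times\{0\}$ and with the part over $D$. The projection on $B'$ is bi-Lipschitz on this graph, so it maps the strata onto analytic manifolds. Take analytic cell decompositions of $\operatorname{Gr}A$ and $\operatorname{Gr}U$ over $D\cap B$, with a common base compatible with these manifolds. Each base cell $S$ satisfies (ii). The cells of $\operatorname{Gr}A$ over it are patches of type $(c,0)$ once we verify (i).

Near a point of $S$, extend a coordinate field $\partial\sigma/\partial y_j$ to a compactly supported smooth tangent field on the projected stratum containing $S$. Lift it to the stratum, extend it by zero to the skeleton, and then extend it by (LS). The projected field is Lipschitz, and its flow $\Phi_s$ preserves $Y$ and $D\cap B'$. The vertical component vanishes over $Y$, so it is $O(\delta)$. For $|s|\le1$ we obtain
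$$|G(\Phi_sx)-G(x)|+|\delta(\Phi_sx)-\delta(x)|\le C|s|\,\delta(x).$$
Hence $|g(\Phi_sx)-g(x)|\le C|s|$ for $x\notin Y$.

For $x\in D\cap\operatorname{int}B'$, let $\Sigma_1(x)$ and $\Sigma_2(x)$ be the sets of limits of $g(x_n)$, where $x_n\to x$, $x_n\notin Y$, and $x_n$ lies inside or outside $D$, respectively. Both sets move by at most $C|s|$ under the flow. The set $\Sigma_2(x)$ consists of the unit vectors of $N_D(x)$. Also
$$A(x)=\operatorname{conv}\Sigma_1(x)+N_D(x)$$
(compare [21: Theorem 12.67]). Indeed, maximality gives "$\supset$". Conversely, let $\xi\in A(x)$ and let $h$ be interior to the tangent cone of $D$ at $x$. Approach $x$ from $D\setminus Y$ with limiting direction $h$. Monotonicity gives $\xi\cdot h\le\max_{\eta\in\Sigma_1(x)}\eta\cdot h$. This extends to the whole tangent cone, and separation gives "$\subset$".

It follows that $\operatorname{dist}(\xi,A(\Phi_sx))\le C|s|(1+|\xi|)$ for $\xi\in A(x)$. The composition of the $d$ flows, for times $h_1,\dots,h_d$, satisfies (5). ∎

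We can now shorten the third relaxation method of [18].

**Theorem 9.** *In case (a) or (b) of Theorem 8, let $\nu^*$ be the largest value of the bound. Suppose that $|f|\le C(1+|x|)$ on $[0,b]\times\mathbb R^N\times U$ and that $\psi=0$. Then, for generic $L$ and every $x_0\in D(A)$, problem (4) restricted to mixtures of $\nu^*$ ordinary controls has a solution, and its value equals the infimum over ordinary controls.*

**Proof.** For fixed $x_0$ the trajectories are uniformly bounded, so we may cut off $f$ outside a bounded set. By [18: Proposition 2 and Theorem 4], problem (4) has a solution and the same value as the ordinary problem. By Theorem 8 this solution has at most $\nu^*$ atoms a.e. They and their weights can be selected measurably. ∎

## 7. Sharpness of the bound

**Theorem 10.** *Let $A=\partial\varphi$ with $\varphi$ proper, convex and polyhedral. Let $b>0$ and $(x^*,\xi^*)\in\operatorname{Gr}A$, and let $c,e$ be as in Theorem 8(a) at this point. Take $m=N$, $f=-u-\xi^*$ and $x_0=x^*$. There are a finite set $U$, a linear $\psi$ and a non-empty open set of $L\in\mathcal C$ for which (4) has solutions, and every solution satisfies*
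$$A(x(t))=A(x^*),\qquad\xi(t)=\xi^*,\qquad\#\operatorname{supp}\lambda(t)=\nu(c,e)$$
*for a.e. $t\in[b/3,2b/3]$.*

**Proof.** After translations, $x^*=\xi^*=0$. Let $P=A(0)$. Let $W$ be the orthogonal complement in $\operatorname{span}P$ of the smallest face containing $0$, so that $\dim W=c-e$. The cone
$$K=\{z\in W:z\cdot\xi\le0\text{ for all }\xi\in P\}$$
and its dual $K^*=\{n\in W:n\cdot z\ge0\text{ for all }z\in K\}$ have interior points in $W$. Their interiors meet, since otherwise separation would give a non-zero $n\in K^*$ with $|n|^2\le0$. So there is $l\in W$ with $l\cdot z\ge|z|$ on $K\cup K^*$. Let $w_0,\dots,w_{c-e}$ be the vertices of a simplex in $W$ with $0$ in its interior.

Suppose first that $c<N$. Choose a unit vector $\mathbf e\perp P$ and put
$$U=\{\rho\mathbf e\}\cup\{\rho(w_j-\mathbf e):0\le j\le c-e\}.$$
These are $\nu(c,e)$ affinely independent points. Let $\bar u$ be the barycentre of $\lambda$ and $\bar u_W$ its component in $W$. For small $\rho>0$ the state is $x=y\mathbf e+z$, where
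$$\dot y=\bar u\cdot\mathbf e,\qquad\dot z=\bar u_W+n,\qquad z\in K,\quad n\in K^*,\quad n\cdot z=0.$$
Indeed, this variational inequality has a solution with $|x|+|n|\le C\rho$. The vector $-n$ lies in the cone generated by $P$, so it lies in $P$ for small $\rho$. Since $n\cdot z=0$, it lies in $A(x)$, and uniqueness applies. Fix such a $\rho$.

Let $L_0=(x\cdot\mathbf e)^2+l\cdot(x-u)$ and $\psi=2\,l\cdot x$. The corresponding cost is
$$\int_0^b(y^2+l\cdot z+l\cdot n)\,dt+l\cdot z(b).$$
Take $L=L_0+\eta$, where $\eta$ has $C^2$-norm less than $\varepsilon$ on a large ball. Solutions exist by the compactness argument of [18: Proposition 2]. By affine independence,
$$\int\eta\,d\lambda=\eta_0(t,x)+\eta_1(t,x)\cdot(\dot x-n),$$
where $\eta_0,\eta_1$ are $O(\varepsilon)$ in $C^2$.

The state $y\mathbf e$ is also admissible, with $n=0$. By Stokes' formula, the integrals of $\eta_0\,dt+\eta_1\cdot dx$ along $x$ and along $y\mathbf e$ differ by at most $C\varepsilon(\int|z|+|z(b)|)$. Also $\int|\eta_1\cdot n|\le C\varepsilon\int|n|$. So for small $\varepsilon$ every solution has $z=n=0$. Comparison with $y=0$ gives $\int y^2\le C\varepsilon$, and hence $\|y\|_\infty\to0$ as $\varepsilon\to0$.

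Among the $\rho$-Lipschitz functions with its endpoints, $y$ minimizes $\int V(t,y)\,dt$, where
$$V(t,y)=y^2+\int_0^y\mathbf e\cdot(\nabla_x\eta_0-\partial_t\eta_1)(t,s\mathbf e)\,ds.$$
On the relevant interval $V(t,\cdot)$ is strictly convex, and its minimizer $y^*(t)$ satisfies $|y^*|+|\dot y^*|\le C\varepsilon<\rho$. Every competitor lies between
$$y_-=\max\{-\rho t,\ y(b)-\rho(b-t)\}\quad\text{and}\quad y_+=\min\{\rho t,\ y(b)+\rho(b-t)\}.$$
The projection of $y^*$ on $[y_-,y_+]$ is a competitor and is the unique pointwise minimizer, so it equals $y$. Thus $y=y^*$ on $[b/3,2b/3]$ for small $\varepsilon$. There $\bar u=\dot y^*\mathbf e$ lies in the relative interior of $\operatorname{conv}U$, so every point of $U$ has positive weight.

If $c=N$, omit $\mathbf e$ and $y$, and take $U=\{\rho w_j\}$. Again $z=n=0$. Then $\bar u=0$, and all $N+1-e$ weights are positive. ∎

**Remark.** For $N\ge2$, Theorem 10 shows that a single half-space constraint can force three atoms for an open set of costs, and that an orthant can force all $N+1$. Our perturbations of $L$ depend on time, and we make no claim about genericity among autonomous costs. Endpoint constraints are covered only when they can be replaced by a locally Lipschitz exact penalty.
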